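# Iterated Square Roots: Worst-Case Variance of Deterministic Few-Step Flow Matching with Velocity History

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear flow matching (FM), one population Euler step from the exact marginal can only lose variance. This local fact motivates samplers that use velocity history to put variance back. We determine what replaces it after $N\ge2$ steps. We consider deterministic linear multistep samplers with the population velocity, a fixed grid, and fixed consistent weights that are positive on the newest evaluation. Suppose the data have average variance at most $\varepsilon$ per coordinate. When sampling starts from the exact marginal at a time $t_0\in(0,1)$, we prove that the largest output variance per coordinate, over all dimensions and data laws, is $\Theta(\varepsilon^{2^{1-N}})$ as $\varepsilon\to0$. Each additional step takes a square root, and no choice of history weights in this class changes the exponent. When sampling starts from pure noise, the exponent is exactly $3/4$ for $N=2$ and lies between $2\cdot2^{-N}$ and $3\cdot2^{-N}$ for larger $N$. The upper bounds follow from a relative-entropy inequality. The lower bounds use finitely supported, high-dimensional data on which each evaluation hands the trajectory to a more distant rare component.

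## 1 Introduction

Flow matching generates samples by integrating a velocity field from noise to data [2, 3]. With few steps, discretization changes the spread of the output. Li et al. [1] describe this effect as *conditional-mean concentration*. An Euler step from the exact marginal is a conditional expectation, so it is dominated by the next marginal in convex order and has an explicit covariance deficit. Their sampler, SADrift, compensates with velocity history and isotropic noise, and their ablations attribute most of its gain to the history term.

Their Proposition 3.1 and Theorem 3.2 concern one step. A global version might say that few-step samplers remain under-dispersed. A weaker one might bound the final variance error by a multiple of the summed local deficits. We show that both fail for general data, with or without history, and we quantify the failure.

For Gaussian data, Euler sampling shrinks every mode [4], and the leading discretization error is explicit [5]. For other data, Euler iterates can place far more mass in empty regions than exact denoising does [6]. Small errors in a learned field can also prevent Wasserstein convergence [7]. Random atomic laws give lower bounds on the acceleration of the flow under its true marginals [8], and the random energy model [9] describes the collapse of diffusion posteriors onto data points [10]. We keep the field exact and follow the posterior along the *numerical* trajectory. To our knowledge, the resulting exponents have not been determined before.

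We make three contributions. First, we prove a dimension-free recursion showing that each evaluation enlarges the variance scale by at most a square root. Second, for a start at an intermediate marginal, we construct data that attain this growth at every step after the first. Third, for a start from noise, we settle the two-step case and determine the exponent within a factor $3/2$ for all larger $N$. The results concern fixed $N$, small data variance, and samplers without injected noise.

## 2 Preliminaries

We define the samplers and then rewrite them in terms of posterior means.

### 2.1 Flow matching and multistep samplers

Let $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent, with $\mathbb E|X|^2<\infty$. Let $p_t$ be the law of $(1-t)Z+tX$. The population velocity $v(x,t)$ and the matrix $\mathbf C(x,t)$ are the conditional mean and covariance of $X-Z$ given $(1-t)Z+tX=x$.

Fix a grid $0\le t_0<\dots<t_N=1$ and put $h_j=t_{j+1}-t_j$. A *multistep sampler* starts from $x_0=(1-t_0)Z+t_0X\sim p_{t_0}$ and sets

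$$x_{j+1}=x_j+\sum_{k\le j}b_{jk}\,v(x_k,t_k),\qquad \sum_{k\le j}b_{jk}=h_j,\qquad b_{jj}>0.\tag{1}$$

The weights are fixed real numbers. This class contains Euler, Adams–Bashforth methods with lower-order starting steps, and the noise-free form of Algorithm 1 of [1] with Euler proposals.

We study the worst-case output variance

$$\mathcal V(\varepsilon)=\sup\left\{\frac{\operatorname{tr}\operatorname{Cov}(x_N)}{d}\ :\ d\ge1,\ \operatorname{tr}\operatorname{Cov}(\mu)\le\varepsilon d\right\}.$$

For $N=1$, conditional-mean concentration gives $\mathcal V(\varepsilon)\le\varepsilon$. Positive constants $c,C$ may change between lines. They depend only on the grid and weights unless stated otherwise.

### 2.2 Posterior form of the update

For a finite measure $F$, let $F[s]$ be its image under $x\mapsto sx$, and define

$$L_F(w)=\int e^{\langle x,w\rangle-|x|^2/2}\,F(dx).$$

The *posterior of $F$ at $w$* is the probability measure obtained by normalizing this integrand. Its mean is $\nabla\log L_F(w)$, and $\log L_F$ is convex.

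For $j<N$, put $s_j=t_j/(1-t_j)$ and $w_j=x_j/(1-t_j)$. Let

$$\pi_j(dx)\propto e^{s_j\langle x,w_j\rangle-s_j^2|x|^2/2}\mu(dx),$$

and let $D_j$ be its mean. Then $v(x_j,t_j)=D_j/(1-t_j)-w_j$. By induction in Eq. (1), $x_j$ equals $(1-t_j)w_0$ plus a fixed linear combination of $D_0,\dots,D_{j-1}$. Thus

$$w_j=Z+s_0X+\sum_{k<j}\beta_{jk}D_k\quad(j<N),\qquad x_N=\sum_{k<N}\beta_{Nk}D_k.\tag{2}$$

The coefficients depend only on the sampler. Since $b_{jj}>0$, we have $\beta_{j+1,j}>0$.

## 3 Results

We first state the worst-case exponents. We then describe the recursion behind the upper bounds and the construction behind the lower bounds.

### 3.1 Worst-case variance after $N$ steps

**Theorem 3.1 (Start from an intermediate marginal).** *Fix a sampler of the form (1) with $N\ge2$ and $t_0>0$. For all sufficiently small $\varepsilon>0$,*

$$c\,\varepsilon^{2^{1-N}}\le\mathcal V(\varepsilon)\le C\,\varepsilon^{2^{1-N}}.$$

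**Theorem 3.2 (Start from noise).** *Fix a sampler of the form (1) with $N\ge2$ and $t_0=0$. For all sufficiently small $\varepsilon>0$,*

$$c\,\varepsilon^{3\cdot2^{-N}}\le\mathcal V(\varepsilon)\le C\,\varepsilon^{2\cdot2^{-N}}.$$

*For $N=2$ the lower bound is sharp: $\mathcal V(\varepsilon)\le C\varepsilon^{3/4}$.*

Both lower bounds use finitely supported data, in a dimension that is large depending on $\varepsilon$.

These theorems limit any global extension of the local analysis. Since $(1-t)^2\mathbf C$ is the posterior covariance of $X$, each Euler deficit in [1, Proposition 3.1] satisfies

$$\frac{h_j^2}{d}\,\mathbb E_{p_{t_j}}\operatorname{tr}\mathbf C(\cdot,t_j)\le\varepsilon .$$

The local deficits therefore total at most $N\varepsilon$. In our examples the final error has the opposite sign and exceeds this total by an unbounded factor. Nor can it be bounded by $C\varepsilon^{p}$ with an exponent $p>0$ independent of $N$, even when $C$ depends on the sampler.

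The same bounds hold for the worst-case value of $W_2^2(\operatorname{Law}(x_N),\mu)/d$. Indeed, $W_2$ is at least the difference of the square roots of the total variances, and our upper bounds control $\mathbb E|x_N-\mathbb EX|^2$.

### 3.2 One evaluation gains at most a square root

Center the data and write $V=\mathbb E|X|^2$. Given $(X,Z)$, draw $X_k\sim\pi_k$ independently for $k<N$. We track the size of these samples together with the information they carry:

$$H_k=\mathbb E\,\mathrm{KL}(\pi_k\|\mu),\qquad S_j=V+\sum_{k<j}\big(\mathbb E|X_k|^2+H_k\big).$$

**Proposition 3.3 (Square-root recursion).** *For every sampler (1), every dimension, and every centered $\mu$ with finite second moment,*

$$S_1\le CV,\qquad S_{j+1}\le C\big(S_j+\sqrt{dS_j}\big)\quad(1\le j<N).$$

Appendix A proves this using relative entropy to control dependence on the initial noise, an idea familiar from adaptive data analysis [11].

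The square root has a geometric source. Atoms of squared norm $rd$ move the squared norm of a noisy observation from $d$ to $(1+r)d$. On pure noise, their likelihood is therefore penalized by $e^{-cr^2d}$. They can still win if the competing components are penalized more.

### 3.3 A cascade that attains the recursion

The lower bound uses random codebooks at the critical point of the random energy model [9, 12]. A codebook whose words have squared norm $rd$ plays three roles at consecutive evaluations.

1. At the first evaluation, its posterior is spread over many words. The update moves slightly toward each, in proportion to its weight. This separates the best $P$ words from the rest.
2. At the second evaluation, single words incur a penalty $e^{-crd}$. A rare component made of sums of $P$ words incurs only $e^{-C(Pr)^2d}$. It wins when $Pr$ is a small multiple of $\sqrt r$. The earlier separation makes its posterior concentrate on one sum, so the sampler takes a large step.
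3. At the third evaluation, that step gives the selected sum a likelihood advantage. The next rare component retains this advantage and repeats the process in fresh coordinates.

Sums of codewords are the sparse superposition codes of [13]. Here the preceding sampler step is what makes them decodable. Appendix B analyzes one codebook, and Appendix C assembles the cascade.

For a start from noise, the first informative query is exactly Gaussian, so no earlier step can prepare it. Integration by parts then limits the output variance to order $V^{3/4}d^{1/4}$. This bound and its matching example parallel the $d^{1/4}$ bounds of Ball and Nazarov for Gaussian surface area [14, 15].

## Conclusions

Conditional-mean concentration does not persist along a numerical trajectory. For the samplers (1) started from an intermediate marginal, the worst-case variance is an iterated square root of the data variance. Velocity history can change the constants but not this exponent.

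**Limitations.** For $t_0=0$ and $N\ge3$, the exact exponent remains open. The examples have exponentially many atoms, and we do not quantify the required dimension. The theorems do not cover injected noise or learned fields, and they make no claim about typical image data.

## A Relative entropy and the upper bounds

Translating $X$ by a vector $b$ translates $x_j$ by $t_jb$. We may therefore assume $\mathbb EX=0$ and $V>0$.

The posterior reweights $\mu$ by a decreasing function of $|s_jx-w_j|^2$. Its mean of that quantity is thus at most the prior mean $s_j^2V+|w_j|^2$. By induction, all second moments below are finite.

**An entropy inequality.** For a set $K$ of indices, compare the law of $(X,Z,(X_k)_{k\in K})$ with the product law in which each $X_k\sim\mu$. The relative entropy is $\sum_{k\in K}H_k$. Let $U$ be a square-integrable function of $X$ and these $X_k$, and let $\tau\in[0,1]$. Under the product law,

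$$\mathbb E\exp\Big(\langle U,Z\rangle-\frac{|U|^2}{2(1+\tau)}-\frac\tau2|Z|^2\Big)=(1+\tau)^{-d/2}.$$

The Donsker–Varadhan inequality and $\tau-\log(1+\tau)\le\tau^2/2$ give, under the actual law,

$$\mathbb E\langle U,Z\rangle-\frac{\mathbb E|U|^2}{2(1+\tau)}\le\sum_{k\in K}H_k+\frac{\tau^2d}{4}.\tag{3}$$

**Proof of Proposition 3.3.** Fix $j$ and set

$$A=s_jX_j,\qquad Y=s_0X+\sum_{k<j}\beta_{jk}X_k,\qquad H_{<j}=\sum_{k<j}H_k.$$

Conditional independence and Eq. (2) give $\mathbb E\langle A,w_j\rangle=\mathbb E\langle A,Z+Y\rangle$. Jensen's inequality gives $\log L_{\mu[s_j]}\ge-s_j^2V/2$. Substituting the density of $\pi_j$ into $H_j$ yields

$$H_j\le\mathbb E\langle A,Z+Y\rangle-\tfrac12\mathbb E|A|^2+\tfrac12s_j^2V.\tag{4}$$

In particular, $H_j<\infty$. Eq. (3) with $U=2A$ and $\tau=0$ gives $\mathbb E\langle A,Z\rangle\le H_j/2+\mathbb E|A|^2$. Since $\langle A,Y\rangle-|A|^2/2\le|Y|^2/2$,

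$$H_j\le2\mathbb E|A|^2+\mathbb E|Y|^2+s_j^2V.\tag{5}$$

At $j=0$ the input has the exact marginal, so $X_0\sim\mu$. Eq. (5) then gives $S_1\le CV$.

For $j\ge1$, apply Eq. (3) with $U=A-(1+\tau)Y$ and bound $H_j$ by Eq. (4). Both inner products containing $A$ cancel, leaving

$$\frac{\tau\,\mathbb E|A|^2}{2(1+\tau)}\le\frac{s_j^2V}{2}+H_{<j}+(1+\tau)\Big(\mathbb E\langle Y,Z\rangle+\frac{\mathbb E|Y|^2}{2}\Big)+\frac{\tau^2d}{4}.$$

Eq. (3) also gives $\mathbb E\langle Y,Z\rangle\le H_{<j}+\mathbb E|Y|^2/2$, and $\mathbb E|Y|^2\le CS_j$. Hence

$$\mathbb E|A|^2\le CS_j/\tau+\tau d.$$

Take $\tau=\min\{1,\sqrt{S_j/d}\}$. Since $s_j>0$, this bounds $\mathbb E|X_j|^2$ by $C(S_j+\sqrt{dS_j})$. Eq. (5) gives the same bound for $H_j$. ∎

**Upper bounds in Theorems 3.1 and 3.2.** For $\varepsilon\le1$, the recursion gives $S_j\le Cd\,\varepsilon^{2^{1-j}}$. By Eq. (2) and Jensen's inequality, $\mathbb E|x_N|^2\le CS_N$.

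Now let $t_0=0$ and $N=2$. Then $D_0=0$ and $w_1=Z$, so Eq. (4) holds for $j=1$ with $Y=0$. Put $f=\log L_{\mu[s_1]}$ and $G=\mathbb E|\nabla f(Z)|^2$. The Hessian of $f$ is the posterior covariance of $A$, and it has polynomial growth. Gaussian integration by parts gives

$$\mathbb E\langle A,Z\rangle=\mathbb E\Delta f(Z)=\mathbb E|A|^2-G.\tag{6}$$

Combine Eqs. (4) and (6) with Eq. (3) for $U=(1-\zeta)A$ and $\tau=0$. For every $\zeta>0$,

$$\zeta G\le\tfrac12\zeta^2\mathbb E|A|^2+\tfrac12s_1^2V.$$

Thus $G\le s_1(V\,\mathbb E|A|^2)^{1/2}\le Cd\,\varepsilon^{3/4}$. Finally, $x_2=\beta_{21}\nabla f(Z)/s_1$. ∎

## B A critical codebook

From now on $m\to\infty$ with all other parameters fixed. Probabilities include the codebooks, and "whp" means with probability tending to one.

**Construction.** Fix $r>0$ and an integer $P\ge1$, and put $R=\sqrt{rm}$. Let $u_1,\dots,u_M$ be independent uniform unit vectors in $\mathbb R^m$. We allow two inputs:

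- *Unplanted:* $w=Z$, with $\lambda=\sqrt r$.
- *Planted:* $w=Z+Ru_J$ for a uniform index $J$, with $\lambda=\sqrt{r(1+r)}$.

In both cases $\lambda_m:=R|w|/m=\lambda+O_{\mathbb P}(m^{-1/2})$.

Let $\varphi(y)=-\frac12\log(1-y^2)$. One coordinate of a uniform unit vector has density $g_m(y)\propto e^{-(m-3)\varphi(y)}$. Denote its upper tail by $T_m$. Define $a\in(0,1)$, $a_m$ and $M$ by

$$\varphi'(a)=\lambda,\qquad a_m=a+\frac{(\log m)^{1/4}}{\sqrt m},\qquad M=\lceil1/T_m(a_m)\rceil.$$

For small $r$,

$$a^2=r+O(r^2),\qquad\varphi(a)=r/2+O(r^2),\qquad\lambda a=r+O(r^2).\tag{7}$$

Let $\nu$ be uniform on the points $Ru_i$. For a set $I$ of $P$ indices, put $x_I=R\sum_{i\in I}u_i$. Let $\Lambda=Pr(1+(P-1)a^2)$, which lies in $[Pr,2Pr]$ when $Pr$ is small. Call $I$ *admissible* if $\big||x_I|^2-\Lambda m\big|\le m^{2/3}$, and define

$$\sigma=M^{-P}\sum_{I\text{ admissible}}\exp\Big(\frac{|x_I|^2-\Lambda m-m^{2/3}}{2}\Big)\delta_{x_I}.$$

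This measure has mass at most one. At any point $w'$, its posterior weights are proportional to $e^{\langle x_I,w'\rangle}$.

Relabel the words so that the cosines $y_i=\langle u_i,w\rangle/|w|$ decrease. Let $q_i\propto e^{m\lambda_my_i}$ be the posterior weights of $\nu$ at $w$, and put

$$\bar u=\sum_iq_iu_i,\qquad x^*=x_{\{1,\dots,P\}}.$$

**Lemma B.1 (One codebook).** *Fix $\gamma>0$ and $\theta>1$, and let $w'=w+\gamma R\bar u$. Suppose $Pr$ is sufficiently small in terms of $\gamma,\theta$. For either input, the following hold whp, with constants depending only on $\gamma,\theta$.*

1. *$\log L_\nu(w)\ge-Cr^2m$ and $|R\bar u|\le Cr\sqrt m$.*
2. *$\log L_{\nu[\theta]}(w')\le-crm$.*
3. *The set $\{1,\dots,P\}$ is admissible, and its atom contributes at least $e^{-C(Pr)^2m}$ to $L_\sigma(w')$.*
4. *The posterior of $\sigma$ at $w'$ gives $x^*$ mass $1-o_{\mathbb P}(1)$.*
5. *If $\tilde x^*$ comes from a second input, independent of the first given the codebook, then $\langle x^*,\tilde x^*\rangle=o_{\mathbb P}(m)$.*

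**Proof.** *The leading weights.* Laplace's method gives $T_m(y)\sim g_m(y)/(m\lambda)$ whenever $y\to a$. Consequently

$$m^{-1}\log M\to\varphi(a),\qquad Mg_m(a_m)=O(m),\qquad MT_m(a_m+z/m)\to e^{-\lambda z}.$$

Given $w$, the unplanted cosines are independent with tail $T_m$. In the planted case, $a=\sqrt{r/(1+r)}$ and the planted cosine is $a+O_{\mathbb P}(m^{-1/2})$. It is therefore below $a_m-m^{-1/2}$ whp.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. The limit law for uniform order statistics gives, jointly in distribution for finitely many $i$,

$$m\lambda(y_i-a_m)\Rightarrow-\log\Gamma_i,\qquad q_i/q_1\Rightarrow\Gamma_1/\Gamma_i.\tag{8}$$

Since $\sum_i\Gamma_i^{-1}=\infty$ almost surely, $q_1\to0$ in probability. For each fixed $k$ we have $\sum_iq_i^2\le kq_1^2+q_{k+1}$. Letting $m$ and then $k$ grow gives

$$\sum_iq_i^2=o_{\mathbb P}(q_1).\tag{9}$$

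We also need a lower bound on $q_1$. Put

$$b=m\lambda_m-(m-3)\varphi'(a_m)=O_{\mathbb P}\big(\sqrt m(\log m)^{1/4}\big).$$

Since $\varphi''\ge1$, the conditional mean given $w$ of the sum of $e^{m\lambda_m(y_i-a_m)}$ over unplanted words is at most

$$Mg_m(a_m)\int_{\mathbb R}e^{bz-(m-3)z^2/2}\,dz=\sqrt m\,e^{O_{\mathbb P}(\sqrt{\log m})}.$$

The planted term is at most one whp, and the largest term converges in law to $1/\Gamma_1$. Markov's inequality yields

$$q_1\ge m^{-2/3}\quad\text{whp}.\tag{10}$$

*Parts 1 and 2.* Write $u_i=y_iw/|w|+z_i$. Given $w$ and all cosines, the $z_i$ are independent and uniform on spheres of radius at most one in $w^\perp$. This includes the planted word, whose conditional law is invariant under rotations fixing $w$.

Put $\bar y=\sum_i q_iy_i$ and $\bar z=\sum_i q_iz_i$. The conditional mean of $|\bar z|^2$ is at most $\sum_iq_i^2$, so $|\bar z|^2=o_{\mathbb P}(q_1)$. Also,

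$$m\lambda_m(y_1-\bar y)=\sum_iq_i\log(q_1/q_i)\le\log M.$$

Since $\varphi(a)<a\varphi'(a)$, we have $0<\bar y\le y_1$ whp. Hence $|\bar u|\le a+o_{\mathbb P}(1)$. The first word alone gives

$$m^{-1}\log L_\nu(w)\ge-\varphi(a)+\lambda a-r/2-o_{\mathbb P}(1).$$

Eq. (7) now proves part 1.

Because $\sum_i(q_i/q_1)^\theta\le1/q_1$, Eq. (10) gives

$$m^{-1}\log L_{\nu[\theta]}(w)\le-\varphi(a)+\theta\lambda a-\theta^2r/2+o_{\mathbb P}(1).$$

The deterministic part is $-(\theta-1)^2r/2+O(r^2)$. Replacing $w$ by $w'$ adds at most $\theta R|w'-w|/m\le Cr^{3/2}$. This proves part 2.

*Part 3.* Let $\bar z_{-k}=\bar z-q_kz_k$ and $\lambda'=\lambda_m+\gamma r\bar y$. Then $\lambda'\ge\lambda_m$ whp, and

$$R\langle u_k,w'\rangle=m\lambda'y_k+\gamma R^2\big(q_k|z_k|^2+\langle z_k,\bar z_{-k}\rangle\big).\tag{11}$$

For $k\le P$, the last inner product has conditional second moment at most $q_1/(m-1)$. By Eq. (10), it is $o_{\mathbb P}(q_1)$. Thus $\langle x^*,w'\rangle\ge Pm\lambda a-o_{\mathbb P}(m)$.

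For distinct $i,k\le P$,

$$\langle u_i,u_k\rangle=a^2+O_{\mathbb P}\big(m^{-1/2}(\log m)^{1/4}\big).$$

The leading set is therefore admissible whp. The logarithm of its contribution, divided by $m$, is at least $-P\varphi(a)+P\lambda a-\Lambda/2-o_{\mathbb P}(1)$. By Eq. (7), this is at least $-C(Pr)^2$ whp.

*Part 4.* Put $\psi_k=R\langle u_k,w'\rangle-m\lambda'y_P$. Eq. (11) gives

$$\min_{k\le P}\psi_k\ge\gamma R^2\big((1-a^2)q_P-o_{\mathbb P}(q_1)\big).\tag{12}$$

Uniformly over $k>P$, we have $q_k|z_k|^2\le(1-a^2)q_{P+1}+o_{\mathbb P}(q_1)$. Indeed, if $y_k\ge y_1-m^{-1/2}$, then $|z_k|^2=1-a^2+o_{\mathbb P}(1)$. Otherwise $q_k\le q_1e^{-\lambda_m\sqrt m}$. Moreover, $e^{m\lambda'(y_k-y_P)}\le q_k/q_P$ for $k>P$. Hence

$$\sum_{k>P}e^{\psi_k}\le e^{\gamma R^2((1-a^2)q_{P+1}+o_{\mathbb P}(q_1))}\sum_{k>P}\frac{q_k}{q_P}e^{\gamma R^2\langle z_k,\bar z_{-k}\rangle}.\tag{13}$$

Fix $\zeta>0$. Since $|\bar z_{-k}|\le|\bar z|+q_1$, whp all $k$ satisfy $|\bar z_{-k}|^2\le\zeta q_1$. Conditional on $w$ and the cosines, $z_k$ is independent of $\bar z_{-k}$. The spherical bound $\mathbb Ee^{\langle b,z_k\rangle}\le e^{|b|^2/(2(m-1))}$ therefore gives

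$$\mathbb E\Big[e^{\gamma R^2\langle z_k,\bar z_{-k}\rangle}\mathbf 1\{|\bar z_{-k}|^2\le\zeta q_1\}\,\Big|\,w,(y_i)\Big]\le e^{C\zeta mq_1}.$$

By Markov's inequality, the last sum in Eq. (13) is at most $(m/q_P)e^{C\zeta mq_1}$ whp. Eqs. (8) and (10) give $\log(m/q_P)=o_{\mathbb P}(mq_1)$, and $\zeta$ is arbitrary. Comparing with Eq. (12),

$$\delta:=\frac{\sum_{k>P}e^{\psi_k}}{\min_{k\le P}e^{\psi_k}}\le\exp\Big(-\gamma rmq_1\Big[(1-a^2)\frac{q_P-q_{P+1}}{q_1}-o_{\mathbb P}(1)\Big]\Big).$$

The ratio $(q_P-q_{P+1})/q_1$ has an almost surely positive limit in law, and $mq_1\ge m^{1/3}$ whp. Thus $\delta\to0$ in probability. Relative to the leading set, all other $P$-sets have total posterior weight at most $(1+\delta)^P-1$. This proves part 4.

*Part 5.* In the planted case, the two planted indices are distinct whp. Condition on distinct values and remove both words. This changes neither leading set whp, since each removed word lies below the leading cosines of its own input and is asymptotically orthogonal to the other input.

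In both cases, $w$, $\tilde w$ and the remaining words are independent and have uniform directions. The vector $w$ and its $P$ leading words therefore have cosine $o_{\mathbb P}(1)$ with $\tilde w$, and conversely. In particular, the leading sets are disjoint whp. For one word from each set, the projections onto $\operatorname{span}(w,\tilde w)$ have inner product $o_{\mathbb P}(1)$.

Given the inputs and all these projections, the orthogonal components have independent uniform directions. Their inner products are also $o_{\mathbb P}(1)$. Summing over the $P^2$ pairs proves part 5. ∎

## C The cascade and the lower bounds

We first bound the likelihood of components that should not be selected.

**Lemma C.1 (Radial penalty).** *Let $m\le d'\le Nm$ and $Z\sim\mathcal N(0,I_{d'})$. Let $F$ be independent of $Z$, have mass at most one, and be supported on $c_1rm\le|x|^2\le C_1rm$, where $0<c_1r\le1$. Then whp, simultaneously for all vectors $e$,*

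$$\log L_F(Z+e)\le-cr^2m+C\sqrt{rm}\,|e|.$$

*The constants depend only on $c_1,C_1,N$.*

**Proof.** For $\tau\in[0,1]$, Gaussian integration gives

$$\mathbb E\big[L_F(Z)e^{-\tau|Z|^2/2}\big]\le(1+\tau)^{-d'/2}e^{-\tau c_1rm/4}.$$

Markov's inequality and $|Z|^2=d'+o_{\mathbb P}(m)$ imply

$$\log L_F(Z)\le\tau^2d'/4-\tau c_1rm/4+o_{\mathbb P}(m).$$

Take $\tau=c_1rm/(2d')$ and use that $\log L_F$ is $\sqrt{C_1rm}$-Lipschitz. ∎

**Lower bound in Theorem 3.1.** *The data.* Let $n=N-1$. For a small constant $\kappa>0$, define

$$r_0=s_0^2\varepsilon/2,\qquad P_\ell=\lfloor\kappa/\sqrt{r_{\ell-1}}\rfloor,\qquad r_\ell=P_\ell r_{\ell-1}\quad(1\le\ell\le n).$$

We choose $\kappa$ first, then take $\varepsilon$ small, and finally let $m\to\infty$. The constants in the likelihood bounds below do not depend on $\kappa$. For small $\varepsilon$,

$$\tfrac\kappa2\sqrt{r_{\ell-1}}\le r_\ell\le\kappa\sqrt{r_{\ell-1}}.$$

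Thus, for fixed $\kappa$, $r_\ell\asymp r_0^{2^{-\ell}}$ and $r_{\ell-1}/r_\ell\to0$ as $\varepsilon\to0$.

Split $\mathbb R^d$, with $d=nm$, into blocks $1,\dots,n$ of dimension $m$. In block $\ell$, build independent measures $(\nu_\ell,\sigma_\ell)$ as in Appendix B, with parameters $(r_{\ell-1},P_\ell)$. Use the planted parameters in block 1 and the unplanted parameters elsewhere.

For $0\le j\le n$, let $F_j$ be the following product measure, omitting blocks outside $1,\dots,n$.

| Block | Factor of $F_j$ |
|---|---|
| $j+1$ | $\nu_{j+1}[1/s_j]$ |
| $j$ | $\sigma_j[1/s_j]$ |
| $j-1$ | $\frac12\sigma_{j-1}[1/s_{j-1}]+\frac12\sigma_{j-1}[1/s_j]$ |
| all others | $\delta_0$ |

Every atom of $F_j$ has squared norm between $cr_jm$ and $Cr_jm$. Set

$$\mu=\omega F_0+e^{-\sqrt m}\sum_{j=1}^nF_j,$$

where $\omega=1-o(1)$ normalizes the mass. For large $m$, every realization satisfies $\mathbb E_\mu|X|^2\le\varepsilon m/2+o(1)\le\varepsilon d$.

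*An ideal trajectory.* Define $\bar w_j$ and $\bar D_j$ by Eq. (2), but draw $X$ from $F_0$ and use $F_j$ in place of $\mu$ at evaluation $j$. The actual and ideal initial states can be coupled to agree whp. For $j\ge1$,

$$|\bar w_j-Z|\le C\sqrt{r_{j-1}m}.\tag{14}$$

Posteriors of $F_j$ factor over blocks. At evaluation $\ell-1$, block $\ell$ therefore still equals its initial value, which is the input $w$ of Lemma B.1. At evaluation $\ell$, it equals $w'$ with $\gamma=\beta_{\ell,\ell-1}/s_{\ell-1}>0$.

If $\ell<n$, parts 1 and 4 show that at evaluation $\ell+1$ this block equals

$$w'+\gamma'x^*+e,\qquad\gamma'=\beta_{\ell+1,\ell}/s_\ell>0,\qquad|e|\le Cr_{\ell-1}\sqrt m.$$

Keeping only the atom $x^*$ and using part 3, we obtain whp

$$\log L_{\sigma_\ell}(w'+\gamma'x^*+e)\ge-Cr_\ell^2m+\gamma'|x^*|^2-|x^*||e|\ge cr_\ell m.\tag{15}$$

*The intended component dominates.* Write $E_{jk}=m^{-1}\log L_{F_k[s_j]}(\bar w_j)$. All estimates here hold whp. Parts 1 and 3 and Eq. (15) give

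$$E_{11}\ge-Cr_1^2,\qquad E_{jj}\ge cr_{j-1}-Cr_j^2\ge\tfrac c2r_{j-1}\quad(j\ge2),\tag{16}$$

provided $\kappa$ is small. For $j\ge1$, Lemma C.1 and Eq. (14) give

$$E_{jk}\le-cr_k^2+C\sqrt{r_kr_{j-1}}.\tag{17}$$

There are three kinds of competitor.

- If $k\ge j+1$, then $r_{j-1}=O_\kappa(r_k^4)$, so the second term of Eq. (17) is $O_\kappa(r_k^{5/2})$. Hence $E_{jk}\le-\frac c2r_{j+1}^2$. This is below $E_{jj}\ge-Cr_j^2$ for small $\varepsilon$.
- If $k\le j-2$, then $E_{jk}\le C\sqrt{r_{j-2}r_{j-1}}$. Eq. (16) gives $E_{jj}-E_{jk}\ge cr_{j-1}$.
- If $k=j-1$, compare the blocks separately. In block $j$, the factor of $F_{j-1}$ is at most $e^{-cr_{j-1}m}$, by part 2 with $\theta=s_j/s_{j-1}$. The factors of $F_j$ in blocks $j$ and $j+1$ are at least $e^{-Cr_j^2m}$. In block $j-1$, the factor of $F_j$ is at least half that of $F_{j-1}$, by construction. Lemma C.1 bounds the factor of $F_{j-1}$ in block $j-2$. With $r_{-1}=0$, these estimates give
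$$E_{jj}-E_{j,j-1}\ge(c-C\kappa^2)r_{j-1}-C\sqrt{r_{j-2}r_{j-1}}-o(1)\ge\tfrac c2r_{j-1}.$$

Every margin is a positive constant independent of $m$, so the prior factor $e^{-\sqrt m}$ is negligible. For $j\ge1$, the posterior of $\mu$ at $\bar w_j$ thus gives the other components total mass at most $e^{-m^{1/3}}$ whp.

The same holds at $j=0$. The actual initial state has the exact marginal, so the expected posterior mass of the rare components is at most $ne^{-\sqrt m}$, and Markov's inequality applies.

*Return to the actual trajectory.* The support of $\mu$ has radius $O(\sqrt m)$. The Jacobian of its posterior mean is $s_j$ times the posterior covariance, so this mean is $O(m)$-Lipschitz. Therefore, whp,

$$|D_j-\bar D_j|\le Cm|w_j-\bar w_j|+C\sqrt m\,e^{-m^{1/3}}.$$

Since $N$ is fixed, the actual and ideal outputs differ by $o_{\mathbb P}(1)$.

By parts 1 and 4, block $n$ of $x_N$ is within $Cr_{n-1}\sqrt m$ of $\beta_{Nn}x^*/s_n$ whp. Run the sampler twice, independently given $\mu$. Parts 3 and 5 give $|x^*-\tilde x^*|^2\ge r_nm$ whp. Hence $|x_N-\tilde x_N|^2\ge cr_nm$ whp. Finally,

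$$\operatorname{tr}\operatorname{Cov}(x_N\mid\mu)=\tfrac12\mathbb E\big[|x_N-\tilde x_N|^2\mid\mu\big].$$

For large $m$, some realization of $\mu$ therefore has output variance at least $cr_nd\ge c'\varepsilon^{2^{1-N}}d$. ∎

For a start from noise, we add one block that begins the cascade.

**Lemma C.2 (Initial block).** *Fix $\eta\in(0,1)$ and let $m\to\infty$ through perfect squares. There is a random symmetric, finitely supported probability measure $\nu_0$ on the sphere of radius $(\eta+\eta^2)\sqrt m$ in $\mathbb R^m$ such that, for independent $Z$, whp*

$$\log L_{\nu_0}(Z)\ge-3\eta^4m,\qquad|\nabla\log L_{\nu_0}(Z)|^2\ge\eta^3m/2.$$

**Proof.** First work in dimension $k=\sqrt m$. Take $M=\lceil e^{\eta^2k/2}\rceil$ independent uniform unit vectors and put $R=(\eta+\eta^2)\sqrt k$. Let $f$ be $\log L$ for the uniform measure on the points $\pm Ru_i$.

Since $k^{-1}\log T_k(y)\to-\varphi(y)$ for $y\in(0,1)$, the largest cosine with $Z$ converges in probability to $\sqrt{1-e^{-\eta^2}}\ge\eta-\eta^3/2$. Its word gives

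$$f(Z)/k\ge-\tfrac12\eta^4-\tfrac12(\eta+\eta^2)\eta^3-o_{\mathbb P}(1).$$

Thus $f(Z)\ge-2\eta^4k$ whp, while $f\ge-R^2/2$ everywhere by Jensen's inequality. Eq. (6) and the Gaussian maximal inequality give

$$\mathbb E|\nabla f(Z)|^2\ge R^2-R\sqrt{2\log(2M)}\ge(\eta^3-o(1))k.$$

Also $|\nabla f|^2\le R^2\le4k$.

Let $\nu_0$ be the product of $k$ independent copies. The fraction of copies with $f(Z)<-2\eta^4k$ tends to zero in probability, which proves the first claim. Chebyshev's inequality proves the second. ∎

**Lower bound in Theorem 3.2.** The evaluation at time zero returns the data mean. Set it aside and relabel the remaining evaluations $0,\dots,n$, where $n=N-2$ and now $s_0>0$. Choose $\eta^4=s_0^2\varepsilon/16$.

Build $F_0,\dots,F_n$ as above, with $r_0=\eta^3$ and unplanted parameters in every block. Add a block 0 of dimension $m$. In this block, give $F_0$ the factor $\nu_0[1/s_0]$. Give $F_1$, if present, the factor $\frac12\nu_0[1/s_0]+\frac12\nu_0[1/s_1]$. The other components have factor $\delta_0$.

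Add one further coordinate, on which every $F_j$ vanishes. Let $B$ be uniform on the two points $\pm\sqrt{\varepsilon m/2}$ along that coordinate. Set

$$\mu=\omega B+e^{-\sqrt m}\sum_{j=0}^nF_j,$$

with $\omega$ again normalizing the mass. For large $m$, the total variance is at most $\varepsilon d$. The mean is $O(\sqrt m\,e^{-\sqrt m})$, so the Lipschitz comparison lets us start the ideal trajectory at $Z$. The extra coordinate never moves in that trajectory. The log-likelihood of $B$, divided by $m$, is therefore $-s_j^2\varepsilon/4+o_{\mathbb P}(1)\le-4\eta^4+o_{\mathbb P}(1)$.

We check that $F_j$ dominates at evaluation $j$ whp. The earlier estimates remain valid for the factors in blocks $1,\dots,n$.

- At $j=0$, we have $E_{00}\ge-3\eta^4-C\eta^6$, which beats $B$. For $k\ge1$, Lemma C.1 gives $E_{0k}\le-cr_1^2\le-c'\kappa^2\eta^3$, which is smaller still.
- At $j=1$, block 0 equals $Z+\gamma\nabla\log L_{\nu_0}(Z)$ for a fixed $\gamma>0$. By convexity and Lemma C.2, the factor of $F_1$ there is at least $e^{c\eta^3m}$. Hence $E_{11}\ge(c-C\kappa^2)\eta^3>0$, which beats $B$ and the later components. This factor is also at least half that of $F_0$, so the comparison with $F_0$ is unchanged.
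- At $j\ge2$, Eq. (16) beats $B$. Block 0 has moved by at most $C\eta\sqrt m$, so by Lemma C.1 it adds at most $C\eta^2$ to $E_{j0}$ and $E_{j1}$. This is negligible against the earlier margins $cr_{j-1}\ge c'\kappa\eta^{3/2}$.

The actual output again agrees with the ideal output up to $o_{\mathbb P}(1)$. If $n\ge1$, the two-run argument gives variance at least $cr_nd$, where

$$r_n\asymp(\eta^3)^{2^{-n}}\asymp\varepsilon^{3\cdot2^{-N}}.$$

If $n=0$, then $\mu$ is symmetric, so the output is centered. Lemma C.2 gives it squared norm at least $c\eta^3m$ whp. In either case, some realization of $\mu$ attains the claimed bound. ∎
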